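# Constant and Hidden-Partition Classification Noise: Equality of the Learnable Classes, and Its Black-Box Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralaivola, Denis and Magnan proved CN = CPCN: a concept class that is efficiently PAC-learnable under uniform classification noise remains so when the noise rates are constant on the cells of a partition. Their algorithm needs both the partition and a bound on the rates.

We give a reduction that needs neither. It knows only a family from which the partition is taken. It runs in polynomial time, for example, when the partition is cut out by polynomially many unknown hyperplanes in a bounded number of unknown coordinates.

We then determine the families for which a reduction exists. Polynomially many examples and black-box calls to a CN-learner suffice if and only if a combinatorial parameter of the cells, their Macbeath number, is polynomially bounded. For a hidden decision tree on $n$ Boolean variables, the optimal cost is $2^{\tilde\Theta(\sqrt n)}$.

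**Keywords:** PAC learnability, uniform classification noise, constant-partition classification noise, hidden partitions, black-box reductions.

## 1 Introduction

This paper asks how much a PAC learner must know about a non-uniform noise process in order to treat it as uniform.

Three settings are involved. Under *uniform classification noise*, CN (Angluin & Laird, 1988), all labels are flipped at one rate. Under *constant-partition classification noise*, CPCN (Decatur, 1997), the rate depends on the class of the example and on its cell in a partition. Under *hidden-partition classification noise*, HPCN, that partition is an unknown member of a known family.

Decatur handled CPCN for classes learnable from statistical queries, and Ralaivola *et al.* (2006) proved CN = CPCN. Their proof sorts the sample by cell, so it requires access to the partition. The reduction of Garg *et al.* (2021) from multi-domain noise to CN likewise receives examples grouped by domain. If arbitrary partitions may be hidden, one obtains a discretized form of Massart noise. Halfspaces are CN-learnable (Blum *et al.*, 1996), but they are hard under Massart noise if Learning with Errors is subexponentially hard (Diakonikolas *et al.*, 2022). We know of no earlier result that locates the boundary between these extremes.

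The first contribution is the equality CN = HPCN whenever one can efficiently guess, with inverse-polynomial probability, a sizeable set of points lying almost inside a cell (Theorem 1). The guess need not approximate the cell, and the learner need not recognize a correct guess. The equality CN = CPCN is the case of a family with one member. No bound on the noise rates has to be supplied, which answers a question of Ralaivola *et al.*

The second contribution is a converse. For every family of partitions, the possibility of such guesses is necessary and sufficient for a black-box reduction of polynomial cost (Theorem 2).

Section 2 fixes the models. Section 3 gives the reduction and Section 4 the converse. Section 5 treats rates that vary inside cells and rates on both sides of $1/2$, two more cases left open by Ralaivola *et al.*

## 2 Preliminaries

### 2.1 PAC Learning with Label Noise

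Concepts and hypotheses map an input space $\mathcal X$ to $\{-1,+1\}$. The error of $h$ for a target $c$ and a distribution $D$ is $\mathrm{err}_D(h)=P_{x\sim D}(h(x)\ne c(x))$. All objects are indexed by a size parameter $n\ge2$. Polynomials may depend on $n$ and on the size of the target. Efficient learners are clocked, and their hypotheses can be evaluated in polynomial time.

A noise process is a pair of functions $\eta^+,\eta^-:\mathcal X\to[0,1]$. An example $(x,y)$ is obtained by drawing $x\sim D$ and flipping $c(x)$ with probability $\eta^{c(x)}(x)$. We write
$$f^+=1-2\eta^+,\qquad f^-=2\eta^--1,\qquad f(x)=f^{c(x)}(x)=E[y\mid x].$$
The noise has *margin* $\gamma>0$ if all rates are at most $(1-\gamma)/2$, that is, if $f^+\ge\gamma$ and $f^-\le-\gamma$.

### 2.2 CN and HPCN Learnability

**Definition 1 (CN-learnability).** A *CN-learner* for $\mathcal C$ by $\mathcal H$ receives $\varepsilon,\delta,\gamma\in(0,1]$ and a sample whose size is determined by these inputs. For every $c\in\mathcal C$, every $D$ and every constant rate $\eta^+=\eta^-$ with margin $\gamma$, it returns with probability at least $1-\delta$ some $h\in\mathcal H$ with $\mathrm{err}_D(h)\le\varepsilon$. CN is the set of classes having such a learner with running time polynomial in $1/\varepsilon,1/\delta,1/\gamma$.

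**Definition 2 (HPCN-learnability).** Let $\mathcal P$ be a nonempty family of partitions of $\mathcal X$, each with at most $k=\mathrm{poly}(n)$ cells. The set $\mathrm{HPCN}(\mathcal P)$ is defined like CN, except that $\eta^+$ and $\eta^-$ need only be constant on each cell of some $P\in\mathcal P$. The learner is not given $P$. We denote by $\mathcal G$ the family of all cells of members of $\mathcal P$.

**Remark 1.** Decatur partitions the labelled space. As Ralaivola *et al.* observe, such a partition with $k$ parts yields a partition of $\mathcal X$ into at most $k^2$ cells on which $\eta^+$ and $\eta^-$ are constant. Their setting is therefore covered by $|\mathcal P|=1$.

### 2.3 Macbeath Numbers and Reductions

Given a sequence $S=(x_1,\dots,x_M)$ of points, let $U$ be the uniform measure on $[M]$, and identify $G\subseteq\mathcal X$ with its *trace* $\{i:x_i\in G\}$. A set $R\subseteq[M]$ is *$\tau$-pure for $G$* if $U(R\setminus G)\le\tau U(R)$.

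**Definition 3 (Macbeath number).** Let $0<\tau<1$. A *$(\tau,N)$-sampler* for $\mathcal G$ maps every finite sequence $S$ to a random set $R\subseteq[M]$ such that, for each $G\in\mathcal G$ with $U(G)\ge\tau$,
$$P\big(U(R)\ge1/N\text{ and }R\text{ is }\tau\text{-pure for }G\big)\ge1/N .$$
The *Macbeath number* $\nu(\tau)$ is the least integer $N$ admitting such a sampler, or $\infty$ if there is none. The family $\mathcal G$ is *efficiently samplable* if it has samplers with $N=\mathrm{poly}(n,1/\tau)$ that run in time $\mathrm{poly}(n,M,1/\tau)$.

This is a randomized, approximate version of the combinatorial Macbeath regions, or Mnets, of Mustafa & Ray (2017); see also Dutta *et al.* (2022).

**Definition 4 (black-box reduction).** A *black-box reduction for $\mathcal P$* receives $\varepsilon,\delta,\gamma$, noisy examples, and access to a CN-learner $\mathcal A$ together with its sample size function. It may call $\mathcal A$ with any parameters on any labelled sequence of the corresponding length, and it sees the whole returned function. Its computation and the form of its output are unrestricted. For every class and every CN-learner for that class, it must meet the error and confidence requirements of Definition 2.

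Its *cost* is the worst-case number of examples drawn plus the total length of the sequences passed to $\mathcal A$. It is *polynomial* if for every $d$ there is an $e$ such that, for all $b\ge2$, a sample size of at most $(b/(\varepsilon\delta\gamma))^d$ leads to a cost of at most $(nb/(\varepsilon\delta\gamma))^e$.

The reductions of Ralaivola *et al.* are of this kind.

## 3 CN = HPCN

**Theorem 1.** *If $\mathcal G$ is efficiently samplable, then $\mathrm{CN}=\mathrm{HPCN}(\mathcal P)$. The representation class $\mathcal H$ is preserved, and the HPCN learner need not be given the margin $\gamma$.*

When $\gamma$ is not given, the polynomial time bound is part of the event that holds with probability $1-\delta$. The inclusion $\mathrm{HPCN}(\mathcal P)\subseteq\mathrm{CN}$ is immediate, since a uniform rate is constant on every cell.

### 3.1 Sketch of the Proof

We correct the labels of a large sample and then pass a small part of it to the CN-learner. On a pure set, adding noise makes the labels nearly uniformly noisy, so the CN-learner separates the two classes there (Lemma 1). Both devices come from Ralaivola *et al.*, whose analysis of the second builds on Goldberg (2006).

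The difficulty is that pure sets cannot be recognized and may cover very little of the sample. We therefore maintain an estimate $v$ of $f$, draw sets inside its level sets, and keep any correction that lowers the squared error (Lemma 2). This potential argument is borrowed from multicalibration (Hébert-Johnson *et al.*, 2018).

When no correction is found, $v$ is close to $f^+$ or to $f^-$ at most points. Where $v$ is clearly positive, it is then essentially an upper bound on $f$. It also has the same average as $f$ there, which leaves room for few negative points (Lemma 3).

### 3.2 Formal Proof

Let $\mathcal A$ be a CN-learner with polynomial sample size. Write $\mathcal A[\kappa]$ for $\mathcal A$ with all three parameters equal to $\kappa$, and $m(\kappa)$ for its sample size. We may assume $m(\kappa)\ge1/\kappa$. Fix $\kappa\le1/8$ with $1/\kappa$ an integer, and set
$$m=m(\kappa),\qquad \xi=\frac1{2m},\qquad \tau=\min\Big(\frac{\kappa^2}{3k},\frac1{8m}\Big),\qquad w=\frac{\tau}{2N},$$
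where a $(\tau,N)$-sampler is available. Thus $\xi\le\kappa/2$ and $\tau\le\kappa/8$.

With Section 5 in mind, we assume only that each cell $G$ of the true partition $P$ has numbers $\varphi_G^+,\varphi_G^-\in[-1,1]$ with
$$|f^\sigma(x)-\varphi_G^\sigma|\le\xi\qquad(x\in G,\ \sigma=\pm).\tag{1}$$

In the three lemmas below, $S=(x_1,\dots,x_M)$ is fixed and functions on $\mathcal X$ are viewed as functions on $[M]$. The mean of $f$ on $W\subseteq[M]$ is $\bar f(W)$. A *request* to $W$ returns a uniform index $i\in W$ and a fresh label of mean $f(x_i)$. Proposition 1 will simulate these requests.

**Algorithm 1: Split$(R)$**

1. Start with the list $\{R\}$.
2. For each $\hat a\in\frac1m\mathbb Z\cap[-1,1]$ and each $s\in\{-1,+1\}$:
   - make $m$ requests to $R$;
   - replace each label $y$ by a random sign of mean $s(y-\hat a)/2$;
   - run $\mathcal A[\kappa]$ on the result to obtain $h$;
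   - add $R\cap\{h=+1\}$ and $R\cap\{h=-1\}$ to the list.
3. Return the list.

**Lemma 1.** *Let $R\neq\emptyset$ be $\tau$-pure for $G\in P$. With probability at least $1/2$, Split$(R)$ contains a set $W$ such that $U(W)\ge U(R)/2$ and $|\bar f(W)-\varphi_G^\sigma|\le5\kappa$ for some $\sigma$.*

*Proof.* Write $\varphi_G^\pm=a\pm\rho$. If $|\rho|<2\kappa$, take $W=R$, for which
$$|\bar f(R)-\varphi_G^+|\le2|\rho|+\xi+2\tau\le5\kappa .$$

Otherwise, consider the iteration with $s=\mathrm{sign}(\rho)$ and $|\hat a-a|\le1/(2m)$. At $i\in R\cap G$, the new label has mean $s(f(x_i)-\hat a)/2$. By (1), this is within $1/(2m)$ of $|\rho|c(x_i)/2$.

Each example is therefore within total variation distance $\tau+1/(4m)\le3/(8m)$ of a CN example drawn uniformly from $R\cap G$, with margin $|\rho|/2\ge\kappa$. With probability at least $1-3/8-\kappa\ge1/2$, the hypothesis $h$ errs on at most a fraction $\kappa$ of $R\cap G$.

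In that event, let $W=R\cap\{h=\sigma\}$ be the larger of the two sets added. All but a fraction $2(\kappa+\tau)$ of its indices lie in $G$ and have class $\sigma$. Hence $|\bar f(W)-\varphi_G^\sigma|\le\xi+4(\kappa+\tau)\le5\kappa$. □

The next procedure maintains a function $v:[M]\to\kappa\mathbb Z\cap[-1,1]$. It has at most $3/\kappa$ level sets $V_u=\{v=u\}$.

**Algorithm 2: Patch$(\kappa,\delta')$**

Set $v=0$ and $T=\lceil3/(w\kappa^2)\rceil$. Perform at most $T$ rounds as follows, then return $v$.

1. Let $\mathcal W$ be the list of nonempty level sets.
2. For each nonempty $V_u$, repeat $\lceil2N\ln(2T/\delta')\rceil$ times: apply the sampler to the subsequence $V_u$ to obtain $R\subseteq V_u$, and if $U(R)\ge2w$, append Split$(R)$ to $\mathcal W$.
3. Delete from $\mathcal W$ the sets of mass less than $w$.
4. Estimate each $\bar f(W)$ by the mean $\hat f(W)$ of the labels falling in $W$, using one common batch of requests to $[M]$.
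5. If some $W\in\mathcal W$, with $W\subseteq V_u$, has $|\hat f(W)-u|\ge\kappa$, choose one such $W$ and reset $v$ on it to the grid value nearest to $\hat f(W)$. Otherwise stop.

By Chernoff bounds, a batch of size $O(\ln(2|\mathcal W|T/\delta')/(w\kappa^2))$ makes all estimates of a round accurate to $\kappa/8$, except with probability $\delta'/(2T)$. We use this size. The total number of requests is then at most some $J=\mathrm{poly}(m,k,N,\ln(1/\delta'))$, which does not depend on $M$.

**Lemma 2.** *With probability at least $1-\delta'$, Patch stops in step 5 and the following hold.*

*(a) Every $W\subseteq V_u$ in the final list satisfies $|\bar f(W)-u|\le2\kappa$.*

*(b) If $G\in P$ and $U(V_u\cap G)\ge\tau$, then $|\varphi_G^\sigma-u|\le7\kappa$ for some $\sigma$.*

*Proof.* Suppose all estimates are accurate, which fails with probability at most $\delta'/2$. When $v$ is changed from $u$ to $z$ on $W$, we have $|\bar f(W)-u|\ge7\kappa/8$ and $|\bar f(W)-z|\le5\kappa/8$. The potential $E_U(f-v)^2$ therefore decreases by
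$$U(W)\big[(\bar f(W)-u)^2-(\bar f(W)-z)^2\big]\ge\tfrac38w\kappa^2 .$$
It starts at no more than $1$, so there are fewer than $T$ changes. The procedure thus stops in step 5, which gives (a).

Consider a round that begins with a violation of (b), and fix a violating pair $(u,G)$. The cell $G$ has relative mass at least $\tau$ in $V_u$. Each repetition in step 2 thus produces, with probability at least $1/N$, a set $R$ that is $\tau$-pure for $G$ and has $U(R)\ge\tau/N=2w$.

By Lemma 1, except with probability $\delta'/(2T)$, the list receives a set $W\subseteq V_u$ of mass at least $w$ with $|\bar f(W)-u|>7\kappa-5\kappa$. With accurate estimates, this round is not the last. A union bound over the rounds proves (b). □

Call an index *exceptional* if it lies in some $V_u\cap G$, $G\in P$, of mass less than $\tau$. Exceptional indices have total mass at most $(3/\kappa)k\tau\le\kappa$.

**Lemma 3.** *Suppose the noise has margin $\gamma$, that $\varphi_G^+\ge\gamma$ and $\varphi_G^-\le-\gamma$ for all $G\in P$, and that the conclusions of Lemma 2 hold. Let $7\kappa<\lambda\le1$.*

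*(i) If $U(|v|<\lambda)\le\kappa$, then $U(\mathrm{sign}(v)\ne c)\le13\kappa/\lambda$.*

*(ii) If $\gamma\ge2\lambda$, then $U(|v|<\lambda)\le\kappa$.*

*Proof.* Let $\Lambda=\{|v|\ge\lambda\}$ and $g=\mathrm{sign}(v)(f-v)$. Level sets of mass at least $w$ satisfy (a), and the others have total mass at most $3w/\kappa\le\kappa/2$. Hence
$$E_U[g\mathbf 1_\Lambda]\ge-3\kappa .$$

Take a non-exceptional index with $v\ge\lambda$, in a cell $G$. Since $\varphi_G^-\le0$, property (b) must hold with $\sigma=+$. So $f\le\varphi_G^++\xi\le v+8\kappa$ at this index. The case $v\le-\lambda$ is symmetric. Thus $g\le8\kappa$ on the non-exceptional part of $\Lambda$.

Moreover $g\le1$ everywhere. At a misclassified index of $\Lambda$ we have $g\le-\lambda$, because $f$ has the sign of $c$. It follows that
$$-3\kappa\le8\kappa+\kappa-\lambda\,U\big(\Lambda\cap\{\mathrm{sign}(v)\ne c\}\big).$$
Adding the mass outside $\Lambda$ gives (i). For (ii), property (b) gives $|v|\ge\gamma-7\kappa>\lambda$ at every non-exceptional index. □

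**Proposition 1.** *Suppose $(\tau,N(\tau))$-samplers are available, with $N$ non-increasing. There is an algorithm, not given $\gamma$, with the following property under hidden-partition noise of margin $\gamma$. With probability at least $1-\delta$, it returns $h\in\mathcal H$ with $\mathrm{err}_D(h)\le\varepsilon$ after*
$$\mathrm{poly}\big(n,1/\varepsilon,1/\delta,1/\gamma,N(\tau_*)\big)$$
*steps, where $1/\tau_*=\mathrm{poly}(n,1/\varepsilon,1/\delta,1/\gamma)$. Calls to $\mathcal A$, to its hypotheses and to the sampler count as single steps. If $\gamma$ is given, the bound on the number of steps holds always.*

*Proof.* The algorithm runs independent stages $j=1,2,\dots$ with parameters
$$\lambda=2^{-j},\qquad\delta_j=\delta\lambda/4,\qquad m_j=m(\min(\varepsilon,\delta_j)),\qquad1/\kappa=\lceil13m_j/(\lambda\delta_j)\rceil .$$
Stage $j$ draws $M=\max(m_j,\lceil J^2/(w\delta_j)\rceil)$ examples and runs Patch$(\kappa,\delta_j)$ on their points, answering requests with the stored labels. It then chooses $m_j$ distinct indices uniformly, labels their points by $\mathrm{sign}(v)$, and passes them to $\mathcal A[\min(\varepsilon,\delta_j)]$. If $U(|v|<\lambda)\le\kappa$, the resulting hypothesis is returned. Otherwise the next stage begins.

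For the analysis, imagine that all stages are run. Stage $j$ can go wrong in four ways, each of probability at most $\delta_j$.

1. *An index is drawn in two requests.* Requests go to sets of mass at least $w$, so this has probability at most $J^2/(wM)$. Until it happens, stored labels are distributed exactly as fresh ones, conditionally on the points.
2. *The conclusions of Lemma 2 fail* in the run with fresh labels.
3. *Events 1 and 2 do not occur and the stopping test passes, but a chosen index is mislabelled.* By Lemma 3(i), this has probability at most $13m_j\kappa/\lambda$.
4. *The learner fails on the chosen points with their true labels.* These points are independent draws from $D$, and noise-free examples are CN examples.

Since $\sum_j4\delta_j=\delta$, with probability at least $1-\delta$ no stage goes wrong. Any returned hypothesis then has error at most $\varepsilon$. By Lemma 3(ii), the algorithm stops no later than the first stage with $2\lambda\le\gamma$. Up to that stage $\lambda>\gamma/4$, so $1/\kappa$, $m$ and $1/\tau$ are polynomially bounded. If $\gamma$ is given, we halt after that stage in any case. □

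Theorem 1 follows.

### 3.3 Families of Cells

Call a family of sets *listable* if, for some constant $d$, it has at most $(nM)^d$ traces on any $M$ points, and these can be listed in polynomial time.

**Lemma 4.** *Every subfamily of a listable family is efficiently samplable.*

*Proof.* Greedily choose a maximal collection of traces whose pairwise symmetric differences have mass greater than $\tau^2/2$. We bound its size $K$ by the packing argument of Dudley (1978). With positive probability, $\ell=\lceil4\tau^{-2}\ln K\rceil+1$ random points distinguish all its members. Hence $K\le(n\ell)^d$, which gives $K\le\mathrm{poly}(n/\tau)$.

The sampler returns a uniform member. If $U(G)\ge\tau$, some member $R$ is within $\tau^2/2$ of $G$. It satisfies $U(R)\ge\tau/2$ and $U(R\setminus G)\le\tau^2/2\le\tau U(R)$. □

**Corollary 1.** *$\mathrm{CN}=\mathrm{HPCN}(\mathcal P)$ in each of the following cases.*

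1. *The cells come from a given polynomial-size list of efficiently decidable sets. This includes CN = CPCN.*
2. *$\mathcal X=\mathbb R^n$, and the cells are unions of faces of an unknown arrangement of polynomially many hyperplanes in $d=O(1)$ unknown coordinates.*

*Proof.* The first family is listable. For the second, triangulating the arrangement refines the partition into polynomially many relatively open, possibly unbounded simplices. Each is an intersection of $O(d)$ open or closed halfspaces in $d$ coordinates. There are at most $n^d$ choices of coordinates, and the $O(M^d)$ traces of halfspaces in $\mathbb R^d$ can be listed in polynomial time. These intersections therefore form a listable family. Apply Lemma 4 and Theorem 1. □

Case 2 covers unknown Voronoi diagrams and oblique decision trees of polynomial size in fixed dimension. For Boolean decision trees in high dimension, we adapt an idea from the disjointness protocol of Babai *et al.* (1986).

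**Lemma 5.** *Let $t=\lceil\sqrt n\rceil$. The subcubes of $\{0,1\}^n$ have a polynomial-time $(\tau,N)$-sampler with $N=4(n+1)^{2t}\tau^{-(t+1)}$.*

*Proof.* Draw points $z_0,\dots,z_t$ independently from $S$. Let $Y_j$ be the set of coordinates on which $z_0,\dots,z_{j-1}$ all agree. Choose $j$ uniformly in $[t]$, and return the set $R$ of indices whose points agree with $z_j$ on $Y_j$.

Let $G$ be a subcube with $U(G)\ge\tau$. Condition on $z_0,\dots,z_t\in G$, an event of probability at least $\tau^{t+1}$. The coordinates fixed by $G$ then belong to $Y_j$, so $R\subseteq G$.

Within $Y_j$, the point $z_j$ differs from $z_0$ exactly on $Y_j\setminus Y_{j+1}$. These sets are disjoint, so their average size is at most $n/t\le t$. With probability at least $1/2$, the pattern of $z_j$ on $Y_j$ is thus within distance $2t$ of that of $z_0$.

Given $j$ and $z_0,\dots,z_{j-1}$, there are at most $(n+1)^{2t}$ such patterns. Those of relative mass less than $(n+1)^{-2t}/4$ in $G$ have total probability at most $1/4$. So $U(R)\ge\tau(n+1)^{-2t}/4$ with conditional probability at least $1/4$. □

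## 4 When HPCN Reduces to CN

We now show that a large Macbeath number defeats every black-box reduction.

Inside a random cell, the target is a biased random function and there is no noise. Outside it, the target is constant and the noise has the same bias. The examples then reveal almost nothing about the cell. The CN-learner discloses the target only when its input looks uniformly noisy and contains many distinct negative points. We prove that producing such an input would require a large pure set. A biased random-looking target and a deliberately unhelpful learner also appear in the boosting lower bound of Diakonikolas *et al.* (2021).

Until the end of Proposition 2, fix $\tau\in(0,1)$ and integers $Q\ge100$ and $b$ with
$$20\ln Q/\tau\le b\le Q,\qquad\nu(\tau)>Q^{16}.\tag{2}$$
Put $\beta=Q^{-8}$ and $L=\lceil\ln(1/\beta)/\tau\rceil$, so that $2L\le b$.

**Lemma 6.** *There are finitely supported distributions $D_0$ on $\mathcal X$ and $\mu$ on $\mathcal G$ with the following properties.*

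*(a) Every $G$ in the support of $\mu$ has $D_0(G)\ge\tau$, and each of its points has mass less than $\beta$.*

*(b) Let $X_1,\dots,X_Q\sim D_0$ and $G_1,\dots,G_{2L}\sim\mu$ be independent. The probability that $\bigcap_jG_j$ contains at least $L$ of the $X_i$ is at most $2(Q\beta)^L$.*

*Proof.* By (2), there is a sequence $S$ on which no random set satisfies Definition 3 with $N=\beta^{-2}$. Let $D_0$ be its empirical distribution. Apply the minimax theorem to the finite game between subsets and traces. It gives a distribution on cells of mass at least $\tau$ under which every fixed set of mass at least $\beta^2$ is $\tau$-pure with probability less than $\beta^2$.

At most $1/\beta$ points have mass at least $\beta$, and each of them is a pure set for any cell containing it. So the random cell contains one of them with probability at most $\beta$. Let $\mu$ be its law conditioned on containing none. Then (a) holds, and every fixed set of mass at least $\beta$ is $\tau$-pure for $G\sim\mu$ with probability at most $\beta^2/(1-\beta)\le\beta$.

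For (b), let $R_0=\mathcal X$ and $R_j=R_{j-1}\cap G_j$. Call step $j$ *slow* if $D_0(R_{j-1})\ge\beta$ and $R_{j-1}$ is $\tau$-pure for $G_j$. Given the past, each step is slow with probability at most $\beta$.

Since $(1-\tau)^L\le\beta$, the event $D_0(R_{2L})\ge\beta$ requires at least $L$ slow steps. Its probability is thus at most $\binom{2L}L\beta^L\le(4\beta)^L$. Outside this event, $L$ of the $X_i$ fall in $R_{2L}$ with probability at most $(Q\beta)^L$. □

We next define the learner. For parameters $\varepsilon,\delta,\gamma$, set
$$s=\lceil1/(\varepsilon\delta\gamma)\rceil,\qquad q=bs,\qquad m=q^{14},\qquad\Delta=q^8 .$$
A *call* consists of these parameters and a labelled sequence $Z=((z_j,\ell_j))_{j\le m}$. For a concept $c$, a number $\theta$ and a set $W\subseteq\mathcal X$, put
$$\mathrm{disc}_{c,\theta}(W)=\Big|\sum_{j:\,z_j\in W}\big(\ell_j-\theta c(z_j)\big)\Big|.$$
A pair $(G,c)$ *accepts* the call if both of the following conditions hold.

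- **(A1)** $Z$ contains at least $q^{10}$ distinct points at which $c=-1$.
- **(A2)** There is $\theta\in[1/s,1]$ such that, for all $G'$ outside a set of $\mu$-measure at most $\beta$, both $\mathrm{disc}_{c,\theta}(G\setminus G')$ and $\mathrm{disc}_{c,\theta}(G'\setminus G)$ are at most $\Delta$.

Acceptance depends on $c$ only through its values at the points of $Z$.

Let $h_Z(x)$ be the majority label of $x$ if $x$ occurs at least $q^3$ times in $Z$. Let $h_Z(x)=+1$ otherwise, and in case of a tie. The learner $\mathcal A_{G,c}$ returns $c$ if $(G,c)$ accepts the call, and $h_Z$ if not.

**Lemma 7.** *For every $G$ and $c$, the map $\mathcal A_{G,c}$ is a CN-learner for $\{c\}$.*

*Proof.* Let $Z$ be drawn from any distribution $D$, with uniform rate $\eta$ and $\theta=1-2\eta\ge\gamma\ge1/s$. Given the points, the terms $\ell_j-\theta c(z_j)$ are independent and centred. By Hoeffding's inequality, the discrepancy of a fixed set exceeds $\Delta$ with probability at most $2e^{-q^2/2}$. By Markov's inequality, (A2) fails with probability at most
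$$4e^{-q^2/2}/\beta\le4e^{q-q^2/2}\le\delta/2 .$$

Now draw a further point $z_{m+1}\sim D$. If (A1) fails and $h_Z$ errs at $z_{m+1}$, one of two events occurs.

- The point occurs at least $q^3$ times in $Z$ and its majority label is wrong. This has probability at most $e^{-q^3\theta^2/2}\le1/q$.
- The point is negative and has multiplicity at most $q^3$ in $z_1,\dots,z_{m+1}$, and this sequence has at most $q^{10}$ distinct negative points. In any sequence, at most $q^{13}$ positions have this property. By exchangeability, the probability is at most $q^{13}/(m+1)\le1/q$.

Hence $E[\mathrm{err}_D(h_Z)\mathbf 1_{\text{(A1) fails}}]\le2/q\le\varepsilon\delta/2$. The probability that (A1) fails and $\mathrm{err}_D(h_Z)>\varepsilon$ is thus at most $\delta/2$. Adding the failure probability of (A2) proves the lemma. □

The next proof is a moment argument in the style of dependent random choice (Fox & Sudakov, 2011).

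**Lemma 8.** *Let $(X_i,Y_i)_{i\le Q}$ be independent labelled examples with $X_i\sim D_0$, and let a call be computed from them and from independent coins. Let $c_G$ equal $-1$ exactly on $G\cap\{X_i:i\le Q,\ Y_i=-1\}$. If $G\sim\mu$ is independent of the examples and coins, then $(G,c_G)$ accepts the call with probability at most $2/Q^2$.*

*Proof.* Fix the examples and the coins, and let $\pi$ be the $\mu$-measure of the accepting cells. For each accepting cell, fix a value of $\theta$ and an excluded set witnessing (A2).

Suppose $\pi\ge Q^{-2}$, and draw $G_1,\dots,G_{2L}\sim\mu$ independently. All of them accept with probability at least $Q^{-4L}$. Given this, the probability that one lies in the excluded set of another is at most $(2L)^2\beta/\pi\le1/2$.

Assume that all accept and that none is excluded by another. Choose $i$ with the smallest witness $\theta_i$. For $j\ne i$, let $W=G_i\setminus G_j$. Let $a$ be the number of positions of $Z$ whose point lies in $W$, let $\Sigma$ be the sum of their labels, and let $a^-$ count those with $c_{G_i}=-1$. Since $c_{G_j}=+1$ on $W$, the two instances of (A2) give
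$$\theta_ja-\Delta\le\Sigma\le\theta_i(a-2a^-)+\Delta .$$
As $\theta_j\ge\theta_i\ge1/s$, we obtain $a^-\le s\Delta$.

By (A1), $Z$ contains at least $q^{10}$ distinct points with $c_{G_i}=-1$. They all lie in $G_i$ and are among $X_1,\dots,X_Q$. At least $q^{10}-2Ls\Delta\ge q^{10}-q^9\ge L$ of them lie in every $G_j$.

Averaging over the examples and coins, Lemma 6(b) yields
$$P(\pi\ge Q^{-2})\cdot\tfrac12Q^{-4L}\le2(Q\beta)^L .$$
So $P(\pi\ge Q^{-2})\le4Q^{-3L}\le Q^{-2}$, and $E\pi\le2Q^{-2}$. □

**Proposition 2.** *Under (2), every black-box reduction for $\mathcal P$, run with accuracy $\tau/8$, confidence parameter $1/2$ and margin $1/2$, has cost greater than $Q$ on some learner whose sample size function is $(b\lceil1/(\varepsilon\delta\gamma)\rceil)^{14}$.*

*Proof.* Suppose the cost is at most $Q$ on all such learners.

*The instance.* Let $M=Q^3$. Draw independently $G\sim\mu$, points $X_1,\dots,X_M\sim D_0$, and signs $Y_1,\dots,Y_M$ with $P(Y_i=-1)=1/4$. Let $D$ be the empirical distribution of the $X_i$. Let $c=-1$ exactly on $G\cap\{X_i:i\le M,\ Y_i=-1\}$. Take a partition in $\mathcal P$ having $G$ as a cell, with rate $0$ on $G$ and rate $1/4$ on every other cell. Supply the learner $\mathcal A_{G,c}$, which is valid by Lemma 7.

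*The examples.* The oracle for $D$ draws uniform indices in $[M]$. Its first $Q$ indices are distinct except with probability $1/Q$, and by symmetry we may then take them to be $1,\dots,Q$.

When $X_i\notin G$, the sign $Y_i$ has no influence on the instance, so it can serve as the noisy label. By Lemma 6(a), the points $X_i$ lying in $G$ are distinct except with probability $M^2\beta=Q^{-2}$. When they are distinct, $c(X_i)=Y_i$ for each of them. Outside these two exceptions, the examples are exactly $(X_i,Y_i)_{i\le Q}$.

*The ideal run.* Run the reduction on $(X_i,Y_i)_{i\le Q}$, answering every call by $h_Z$. Halt it with a constant output if its cost would exceed $Q$. Its calls and its output $h$ are independent of $G$ and of $(X_i,Y_i)_{i>Q}$.

By Lemma 8, the pair $(G,c_G)$ accepts one of these calls with probability at most $2/Q$. The calls contain at most $Q$ points in total. So the probability that they contain some $X_i\in G$ with $i>Q$ is at most $MQ\beta=Q^{-4}$.

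Outside these events, $c$ and $c_G$ agree on every point of every call, and $\mathcal A_{G,c}$ also answers $h_Z$. By induction on the calls, the real and ideal runs coincide.

*The error.* Given $G$ and the ideal run, the events $\{X_i\in G,\ h(X_i)\ne Y_i\}$ for $i>Q$ are independent, and each has probability at least $\tau/4$. By Hoeffding's inequality, more than $\tau M/8$ of them occur, except with probability $e^{-\tau^2M/50}\le1/Q$.

Altogether, the real run has error greater than $\tau/8$ with probability at least $1-5/Q>1/2$. By averaging, some fixed instance makes it fail with probability greater than $1/2$, a contradiction. □

The two directions combine into the main result.

**Theorem 2.** *A family of partitions $\mathcal P$ admits a polynomial black-box reduction to CN if and only if its cells satisfy $\nu(\tau)\le\mathrm{poly}(n,1/\tau)$.*

*Proof.* Sufficiency is Proposition 1. For necessity, take a polynomial reduction. Its cost in the setting of Proposition 2 is at most $Q=\lceil(64nb/\tau)^e\rceil$ for some constant $e\ge2$. Choose $b=\lceil C\ln(2n/\tau)/\tau\rceil$, with the constant $C$ large enough that $20\ln Q/\tau\le b$. Also $b\le Q$ and $Q\ge100$. Proposition 2 then forces $\nu(\tau)\le Q^{16}=\mathrm{poly}(n,1/\tau)$. □

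**Corollary 2.** *Let $\mathcal P$ consist of the partitions of $\{0,1\}^n$ by decision trees with at most $k$ leaves, where $n\le k\le\mathrm{poly}(n)$. Every class in CN with targets of size $\mathrm{poly}(n)$ is learnable under this noise in time $(n/(\varepsilon\delta\gamma))^{O(\sqrt n)}$. For some constant $\varepsilon,\delta,\gamma$, every black-box reduction has cost $2^{\Omega(\sqrt n)}$ on some learner of polynomial sample size.*

*Proof.* The upper bound follows from Lemma 5 and Proposition 1.

For the lower bound we may assume that $n$ is a large square, by leaving some coordinates unused. Babai *et al.* (1986) prove the following for some constants $a>0$ and $0<\tau_0\le1/4$. If $\mathcal F_1,\mathcal F_2$ are families of $\sqrt n$-subsets of $[n]$, and at most a fraction $\tau_0$ of the pairs in $\mathcal F_1\times\mathcal F_2$ intersect, then one of the two families contains at most a fraction $2^{-a\sqrt n}$ of all such subsets.

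Let $S$ list the indicator vectors of the $\sqrt n$-subsets. For each such subset $I$, the subcube $G_I=\{x:x_i=0\text{ for all }i\in I\}$ is a leaf of a tree with $\sqrt n+1$ leaves. Its mass tends to $1/e>\tau_0$.

By averaging, a $(\tau_0,N)$-sampler yields one set of mass at least $1/N$ that is $\tau_0$-pure for at least a fraction $1/N$ of the $G_I$. Hence $\nu(\tau_0)\ge2^{a\sqrt n}$. Apply Proposition 2 with $Q=\lfloor2^{a\sqrt n/17}\rfloor$ and $b=\lceil20\ln Q/\tau_0\rceil=O(\sqrt n)$. □

## 5 Weaker Assumptions on the Noise Rates

Theorem 1 dispenses with a known bound on the rates. The same procedure also handles rates that are not piecewise constant.

**Proposition 3.** *Let $\mathcal G$ be an efficiently samplable family and let $k(n,1/\xi)$ be a known polynomial. Suppose the noise has margin $\gamma$ and that, for every $\xi>0$, some partition into at most $k(n,1/\xi)$ members of $\mathcal G$ makes $f^+$ and $f^-$ vary by at most $\xi$ on each cell. Then every class in CN is efficiently learnable under this noise, by the same $\mathcal H$ and without knowledge of $\gamma$.*

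*Proof.* In each stage of Proposition 1, the tolerance $\xi=1/(2m(\kappa))$ is determined before $k$ is used. Run the stage with $k=k(n,1/\xi)$, and let $\varphi_G^\pm$ be the values of $f^\pm$ at a point of $G$. Then (1) and the hypotheses of Lemma 3 hold, and the proof is unchanged. □

Taking boxes as cells, this covers rates on $[0,1]^n$ that are unknown Lipschitz functions of $O(1)$ unknown coordinates, with a polynomial Lipschitz constant.

If rates may exceed $1/2$, the target cannot be identified, even with one cell and $1-\eta^+-\eta^-$ bounded away from zero. For instance, $c\equiv+1$ with $(\eta^+,\eta^-)=(0.4,0)$ produces the same examples as $c\equiv-1$ with $(\eta^+,\eta^-)=(0,0.6)$. The function $f$ is identifiable, however, and it can be learned. This is learning a probabilistic concept in the sense of Kearns & Schapire (1994).

**Proposition 4.** *Let $\mathcal C\in\mathrm{CN}$, and let the cells of $\mathcal P$ belong to a listable family. Under hidden-partition noise with arbitrary rates in $[0,1]$, one can find in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ an efficiently evaluable function $F$ such that $E_D|F-f|\le\varepsilon$ with probability at least $1-\delta$.*

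*Proof.* Lemmas 1 and 2 place no restriction on the rates. Run Patch$(\kappa,\kappa)$, adding in step 1 the intersections of every level set with every trace. The proof of Lemma 2 still applies. The bound $J$ grows only by a factor $O(\ln(nM))$, so some polynomial $M$ satisfies $M\ge J^2/(w\kappa)$. Answer requests with stored labels, as in Proposition 1.

Suppose the conclusions of Lemma 2 hold, and let $W=V_u\cap G$, with $G\in P$, have mass at least $\tau$. By (a) and (b), some $\sigma$ satisfies $|\varphi_G^\sigma-u|\le7\kappa$ and $|\bar f(W)-\varphi_G^\sigma|\le9\kappa$.

On $W$, the function $f$ takes only the values $\varphi_G^\pm$, so $f-\varphi_G^\sigma$ does not change sign. The mean of $|f-u|$ on $W$ is therefore at most $16\kappa$. Including exceptional indices gives $E_U|f-v|\le18\kappa$. A repeated index and a failure of Lemma 2 each have probability at most $\kappa$. So the expectation of $E_U|f-v|$ over the sample and the coins is at most $22\kappa$.

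To define $F$, store $M$ examples, the coins, and a uniform index $I$. On input $x$, replace example $I$ by $(x,+1)$, run the procedure, and return $v(I)$.

For $x\sim D$, compare this with the run in which $x$ carries a genuine noisy label. The sample of that run is i.i.d. and independent of $I$. The two runs differ only if the label at $I$ is read, which has probability at most $J/M\le\kappa$. Thus $E|F(x)-f(x)|\le24\kappa$. Take $\kappa\le\varepsilon\delta/24$ and apply Markov's inequality. □

In particular, $\mathrm{sign}(F)$ predicts the noisy label with error within $\varepsilon$ of the Bayes optimum, since $|f|\le|F-f|$ wherever the two signs differ.

## 6 Conclusion and Outlook

The equality CN = CPCN requires neither the partition nor a bound on the noise rates. It suffices to be able to guess a sizeable set lying almost inside a cell, and no black-box reduction can do with less.

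Two limits of these results suggest further work. First, the converse concerns reductions: its learner is an oracle built around the target. A separation of CN from $\mathrm{HPCN}(\mathcal P)$ under a standard hardness assumption, for natural families with large Macbeath number, would complement it. Second, our polynomials have large degree. The question of Ralaivola *et al.* on subquadratic dependence on $1/\varepsilon$ is not addressed here.

## References

ANGLUIN D. & LAIRD P. (1988). Learning from noisy examples. *Machine Learning*, **2**.

BABAI L., FRANKL P. & SIMON J. (1986). Complexity classes in communication complexity theory. In *Proc. of FOCS*.

BLUM A., FRIEZE A., KANNAN R. & VEMPALA S. (1996). A polynomial-time algorithm for learning noisy linear threshold functions. In *Proc. of FOCS*.

DECATUR S. E. (1997). PAC learning with constant-partition classification noise and applications to decision tree induction. In *Proc. of ICML*.

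DIAKONIKOLAS I., IMPAGLIAZZO R., KANE D., LEI R., SORRELL J. & TZAMOS C. (2021). Boosting in the presence of Massart noise. In *Proc. of COLT*. arXiv:2106.07779.

DIAKONIKOLAS I., KANE D., MANURANGSI P. & REN L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. In *Proc. of NeurIPS*. arXiv:2207.14266.

DUDLEY R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, **6**.

DUTTA K., GHOSH A. & MORAN S. (2022). Uniform brackets, containers, and combinatorial Macbeath regions. In *Proc. of ITCS*. arXiv:2111.10048.

FOX J. & SUDAKOV B. (2011). Dependent random choice. *Random Structures & Algorithms*, **38**.

GARG V. K., KALAI A., LIGETT K. & WU Z. S. (2021). Learn to expect the unexpected: probably approximately correct domain generalization. In *Proc. of AISTATS*. arXiv:2002.05660.

GOLDBERG P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, **7**, 283–306.

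HÉBERT-JOHNSON Ú., KIM M., REINGOLD O. & ROTHBLUM G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. In *Proc. of ICML*.

KEARNS M. & SCHAPIRE R. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, **48**.

MUSTAFA N. & RAY S. (2017). ε-Mnets: hitting geometric set systems with subsets. *Discrete & Computational Geometry*, **57**.

RALAIVOLA L., DENIS F. & MAGNAN C. N. (2006). CN = CPCN. In *Proc. of ICML*. Also under the title *Bruits de classification constant et constant par morceaux : égalité des ensembles de classes de concepts apprenables*.
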